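\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\proof}{\noindent{\bf Proof:}\hskip10pt}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Pro}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Spectral measures and extreme eigenvalues without control of large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their addendum to ``Sum rules via large deviations'', Gamboa, Nagel and Rouault replace linear test functions of the extreme eigenvalues by non-linear ones, because the rate may be non-convex. We ask which rates occur, and whether a $\beta$-ensemble can tell the two classes of test functions apart. For any continuous confining potential $V:\R\to\R$, the joint rate along subsequences is the usual one plus a single defect term. The defect vanishes if the limiting support is a finite union of intervals. For a family of potentials with Cantor support, it counts zeros of the effective potential with multiplicity. For one such potential all the linear limits exist, but the extreme eigenvalues satisfy no large deviation principle (LDP). The spectral measure satisfies its usual LDP in all cases.
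\end{abstract}

\section{Introduction}

In Section 4 of \cite{add}, Gamboa, Nagel and Rouault obtain a joint LDP for a randomly weighted bulk measure $\tilde\mu^{(n)}$ and the truncated extreme eigenvalues $\lambda_M^\pm$ of a $\beta$-ensemble. With $\beta'=\beta/2$, they deduce it from the limit
\begin{equation}\label{mixed}
\lim_{n\to\infty}\frac1{n\beta'}\log\E\exp\Big\{n\beta'\int f\,d\tilde\mu^{(n)}+n\beta'\varphi(\lambda^\pm_M)\Big\}.
\end{equation}
The original paper \cite{GNR} used linear $\varphi$. The addendum uses all bounded continuous $\varphi$, so that the effective potential $F$ need not be convex. Some convexity remains in the hypotheses, however: the limiting support is an interval, and $F$ has no other zeros (``control of large deviations''). What becomes of \eqref{mixed} without these two hypotheses? We prove the following for continuous confining potentials $V:\R\to\R$ and fixed $\beta>0$.

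\begin{enumerate}
\item The joint LDP always holds along subsequences. Its rate is that of \cite{add} plus a defect $\Theta$, which depends only on the innermost of the extreme eigenvalues considered (Theorem \ref{structure}).
\item If the support is a finite union of intervals, then $\Theta=0$. Neither the control hypothesis nor any further regularity of $V$ is needed (Theorem \ref{cuts}).
\item There are explicit potentials with Cantor support for which the largest eigenvalue has the discontinuous rate
\[F(x)+\kappa\,\#\{\text{zeros of $F$ in $(x,\infty)$, with multiplicity}\}\]
to the right of the support (Theorem \ref{cantor}). Such rates approximate uniformly every continuous rate function of superlogarithmic growth on the half-line (Corollary \ref{dense}).
\item For one potential with Cantor support, \eqref{mixed} exists for all linear $\varphi$ but not for all bounded continuous $\varphi$ (Corollary \ref{gap}). So the distinction drawn in \cite{add} occurs among $\beta$-ensembles.
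\item The defect never reaches the spectral measure. The LDP that gives the spectral side of the sum rules holds for all these potentials (Theorem \ref{spectral}).
\end{enumerate}

The LDP for the largest eigenvalue goes back to \cite{BDG} and \cite[Section 2.6]{AGZ}. It is proved under the control hypothesis in \cite{BG1}; see \cite{WZ} for varying temperatures and potentials. Borot and Guionnet \cite{BG2} estimate, without control, the probability that a given set contains an outlier. The defect concerns the probability that a set contains none. Fan, Guionnet, Song and Wang \cite{FGSW} decide whether outliers are typically present when $\beta\ne1$, $F$ has one extra quadratic zero, and $V$ is analytic and convex near the support. The LDP for the spectral measure is in \cite{GNR} for one interval and in \cite{GNR2} for finitely many, both with control. Treating the density as a weighted polynomial in one variable is an idea we take from Bloom \cite{Bl}.

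Throughout, a \emph{potential} is a continuous $V:\R\to\R$ with
\[\liminf_{|x|\to\infty}\frac{V(x)}{2\log|x|}>\max(1,\beta^{-1}).\]
The eigenvalues $\lambda_1,\dots,\lambda_n$ have density proportional to $|\Delta(\lambda)|^\beta\prod_ie^{-n\beta'V(\lambda_i)}$, where $\Delta$ is the Vandermonde determinant. We write $\lambda^\pm\in\R^{2j}$ for the $j$ largest, $\lambda_1^+\ge\dots\ge\lambda_j^+$, together with the $j$ smallest, $\lambda_1^-\le\dots\le\lambda_j^-$. A subscript $M$ means that each coordinate is truncated to $[-M,M]$. All LDPs have speed $n\beta'$. In all estimates $n$ is large, and the constants $c,C>0$ do not depend on $n$.

\section{Some known results}\label{known}

We use three results from the literature. The first is in \cite[Theorem 2.6.1]{AGZ} and \cite[Theorems I.1.3, I.3.3, I.5.1]{ST}.

\begin{thm}[Equilibrium measure]\label{eq}
There is a unique compactly supported probability measure $\mu_V$ such that $u(z)=\int\log|z-t|\,d\mu_V(t)$ is continuous on $\mathbb C$ and, after adding a constant to $V$,
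\[F:=V-2u\ge0\ \text{ on }\R,\qquad F=0\ \text{ on }S:=\supp\mu_V .\]
The empirical measure of the eigenvalues leaves any given weak neighbourhood of $\mu_V$ with probability at most $e^{-cn^2}$.
\end{thm}

Let $\alpha^-=\min S$, $\alpha^+=\max S$ and $\rho_n(dx)=e^{-n\beta'F(x)}dx$. By the growth of $V$, there is $n_0$ such that for all Borel sets $B$
\begin{equation}\label{rho}
\rho_n(B)\le C\exp\{-(n-n_0)\beta'\inf\nolimits_BF\}.
\end{equation}
Let $g$ be the Green function of the domain $\Omega=\overline{\mathbb C}\setminus S$, extended by $0$ to $S$, and let $\omega_x$ be harmonic measure at $x\in\Omega$. For the next result see \cite[Section II.4]{ST} and \cite[Chapter 4]{Ra}.

\begin{thm}[Balayage]\label{bal}
For $x\in\mathbb C\setminus S$ and $t\in\mathbb C$,
\[\int\log|s-t|\,d\omega_x(s)\ge\log|x-t|+g(t,x)-g(x,\infty),\]
with equality for $t$ outside a polar subset of $S$. For $x,y$ in a compact subset of $\Omega$ we have $\omega_x\le C\omega_\infty$ and $g(x,y)\ge c$. On compact subsets of $\mathbb C\setminus S$ we also have $g(x,y)\ge-\log|x-y|-C$.
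\end{thm}

The last one is Theorem 3.1 of \cite{add}, whose proof applies to any speed $a_n\to\infty$.

\begin{thm}[Gamboa, Nagel, Rouault]\label{BB}
Let $(X_n)$ and $(Y_n)$ be exponentially tight in Hausdorff topological vector spaces $\mathcal X$ (with its weak topology) and $\mathcal Y$. Suppose that
\[a_n^{-1}\log\E e^{a_n(\langle f,X_n\rangle+\varphi(Y_n))}\to G(f)+J(\varphi)\in\R\]
for all $f$ in a set $D\subset\mathcal X^*$ and all $\varphi\in C_b(\mathcal Y)$. Put $G^*(x)=\sup_{f\in D}\{\langle f,x\rangle-G(f)\}$. Suppose that every $x$ with $G^*(x)<\infty$ is the limit of points $x_k$ with $G^*(x_k)\to G^*(x)$, each exposed by some $f\in D$ with $\gamma f\in D$ for some $\gamma>1$. Then $(X_n,Y_n)$ satisfies the LDP at speed $a_n$ with good rate $G^*(x)+\sup_\varphi\{\varphi(y)-J(\varphi)\}$.
\end{thm}

\section{A structure theorem}

Let $\gamma_1,\dots,\gamma_n$ be independent Gamma variables with shape $\beta'$ and mean $1/n$, independent of the eigenvalues. Let $\pi(x)$ be the smallest of the points of $S$ nearest to $x$. The bulk measure is
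\[\tilde\mu^{(n)}=\sum_i\gamma_i\delta_{\pi(\lambda_i)},\]
summed over the eigenvalues in $[\alpha^-,\alpha^+]$ other than the $2j$ extreme ones. If $S$ is an interval, $\pi$ has no effect and this is the measure of \cite{add}. Put
\[D=\{f\in C(S):f<1\},\qquad G(f)=-\int\log(1-f)\,d\mu_V,\]
\[\Theta_n(v^-,v^+)=-\frac1{n\beta'}\log\Pro(\text{all eigenvalues lie in }[v^-,v^+]).\]
We call a subsequence \emph{regular with defect $\Theta$} if along it, for all $v^-\le\alpha^-$ and $v^+\ge\alpha^+$,
\begin{align*}
\Theta(v^-,v^+)&=\lim_{\varepsilon\downarrow0}\liminf_n\Theta_n(v^--\varepsilon,v^++\varepsilon)\\
&=\lim_{\varepsilon\downarrow0}\limsup_n\Theta_n(v^--\varepsilon,v^++\varepsilon)\in[0,\infty].
\end{align*}
Since $\Theta_n$ is monotone in each variable, $\Theta$ is lower semicontinuous. For the same reason, a diagonal extraction at rational points shows that every subsequence contains a regular one.

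\begin{thm}\label{structure}
Let $V$ be a potential and $j\ge1$. The vector $\lambda^\pm$ satisfies an LDP along a subsequence if and only if the subsequence is regular. In that case its rate is
\[\mathcal I_\Theta(x)=\sum_{i=1}^j\big(F(x_i^+)+F(x_i^-)\big)+\Theta(x_j^-,x_j^+)\]
if $x_1^-\le\dots\le x_j^-\le\alpha^-$ and $x_1^+\ge\dots\ge x_j^+\ge\alpha^+$, and $+\infty$ otherwise. Moreover $(\tilde\mu^{(n)},\lambda^\pm)$ then satisfies the LDP along the subsequence with good rate $G^*(\mu)+\mathcal I_\Theta(x)$.

The value $\Theta(v^-,v^+)$ depends only on the set of zeros of $F$ in $[v^-,v^+]$. It vanishes if this interval contains all the zeros.
\end{thm}

We need two lemmas. Given all eigenvalues but one, let $p$ be the monic polynomial of degree $n-1$ vanishing at them, and put $\psi=\log|p|-nu$. The conditional law of the remaining eigenvalue is proportional to $e^{\beta\psi}d\rho_n$.

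\begin{lem}\label{one}
For $x\in\R\setminus S$,
\begin{equation}\label{green}
\psi(x)\le\int\psi\,d\omega_x-\sum_{p(t)=0}g(t,x).
\end{equation}
If $A$ contains a neighbourhood of $S$ then, uniformly in $p$,
\begin{equation}\label{BM}
\sup_\R e^{\beta\psi}\le e^{o(n)}\int_Ae^{\beta\psi}d\rho_n .
\end{equation}
\end{lem}

\proof Sum the inequality of Theorem \ref{bal} over the zeros of $p$. As $\mu_V$ does not charge polar sets, the same theorem gives $\int u\,d\omega_x=u(x)-g(x,\infty)$. Since $g(x,\infty)\ge0$, we get \eqref{green}.

In particular $\psi$ attains its maximum at some $x_0\in S$. By Markov's inequality for the derivative of a polynomial, $|p|\ge|p(x_0)|/2$ on a subinterval of $[x_0,x_0+1/n]$ of length $1/(4n^3)$. On this interval $V\le V(x_0)+o(1)$, uniformly in $x_0$. As $e^{\beta\psi}d\rho_n=|p|^\beta e^{-n\beta'V}dx$ and $F(x_0)=0$, we obtain \eqref{BM}. \qed

For Borel sets $A,B_1,\dots,B_k$, with $k$ fixed, write
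\[P_n(B;A)=\Pro(\lambda_i\in B_i\text{ for }i\le k,\ \lambda_i\in A\text{ for }i>k),\]
and let $P_n(A)$ be the probability that all eigenvalues lie in $A$.

\begin{lem}\label{insert}
Let $A$ contain a neighbourhood of $S$. Then
\begin{equation}\label{insup}
P_n(B;A)\le e^{o(n)}P_n(A)\prod_i\rho_n(B_i).
\end{equation}
If $A$ and the $B_i$ are compact intervals of positive length, then for each $\eta>0$ there is $c>0$ such that
\begin{equation}\label{inslow}
P_n(B;A)\ge\big(P_n(A)-e^{-cn^2}\big)\exp\Big\{-n\beta'\sum_i\max_{B_i}F-\eta n\Big\}.
\end{equation}
\end{lem}

\proof For \eqref{insup}, apply \eqref{BM} to $\lambda_1,\dots,\lambda_k$ in turn.

For \eqref{inslow}, fix $\lambda_{k+1},\dots,\lambda_n\in A$ and put $r(z)=\prod_{l>k}(z-\lambda_l)$. The conditional density of the first $k$ eigenvalues is proportional to
\begin{equation}\label{cond}
|\Delta(y)|^\beta\prod_{i\le k}|r(y_i)|^\beta e^{-n\beta u(y_i)-n\beta'F(y_i)}.
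\end{equation}
For $z\in A$ and probability measures $L$ on $A$, the map $(z,L)\mapsto\int\log|z-t|\,dL(t)$ is upper semicontinuous. The functions $u$ and $t\mapsto\int_{B_i}\log|z-t|\,dz$ are continuous. Let $\delta>0$. If the empirical measure of the zeros of $r$ is close enough to $\mu_V$, it follows that $\log|r|-nu$ is at most $\delta n$ on $A$ and has mean at least $-\delta n$ on each $B_i$.

The integral of \eqref{cond} over $A^k$ is then at most $Ce^{\beta k\delta n}$. By Jensen's inequality, its integral over $\prod_iB_i$ is at least $c\exp\{-\beta k\delta n-n\beta'\sum_i\max_{B_i}F\}$. Take $\delta$ small, integrate over the other eigenvalues and use Theorem \ref{eq}. \qed

\noindent{\bf Proof of Theorem \ref{structure}:} By \eqref{insup} with $k=1$ and $A=\R$, and by \eqref{rho}, $\max_i|\lambda_i|$ is exponentially tight. Local bounds therefore suffice. We first work along a regular subsequence.

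{\bf Upper bound}: If $x$ is not ordered, a small neighbourhood of $x$ has probability $0$. If $x_j^+<\alpha^+$ or $x_j^->\alpha^-$, it has probability at most $e^{-cn^2}$. Otherwise, suppose that each coordinate of $\lambda^\pm$ is within $\varepsilon$ of that of $x$. The remaining eigenvalues then lie in $A=[x_j^--\varepsilon,x_j^++\varepsilon]$. There are at most $n^{2j}$ choices of labels for the extreme ones. So \eqref{insup} and \eqref{rho} give the bound $-\mathcal I_\Theta(x)$ as $\varepsilon\to0$.

{\bf Lower bound}: Let $\mathcal I_\Theta(x)<\infty$. Choose $2j$ disjoint compact intervals, arbitrarily close to the $x_i^\pm$, in the right order and disjoint from $[x_j^-,x_j^+]$. For small $\varepsilon$ they are disjoint from the interval $A$ above. By monotonicity,
\[\liminf_n\frac1{n\beta'}\log P_n(A)\ge-\Theta(x_j^-,x_j^+),\]
and \eqref{inslow} gives the bound.

{\bf Converse}: Suppose a subsequence is not regular. Then there are $v^\pm$ and $t<t'$ such that $\liminf_n\Theta_n(v^--\varepsilon,v^++\varepsilon)<t$ for all $\varepsilon$, while the upper limit exceeds $t'$ for some $\varepsilon$. By monotonicity we can extract two regular subsequences, with $\Theta(v^-,v^+)\le t$ and $\Theta(v^-,v^+)\ge t'$ respectively. Their rates differ, so no LDP holds.

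{\bf The pair}: For $f\in D$, the conditional expectation of $\exp\{n\beta'\int f\,d\tilde\mu^{(n)}\}$ given the eigenvalues is $\prod_i(1-f(\pi(\lambda_i)))^{-\beta'}$, the product being over the retained eigenvalues. The function $1_{[\alpha^-,\alpha^+]}\log(1-f\circ\pi)$ is bounded and continuous $\mu_V$-almost everywhere. By Theorem \ref{eq}, for bounded $\varphi$,
\begin{equation}\label{split}
\frac1{n\beta'}\log\E e^{n\beta'(\int fd\tilde\mu^{(n)}+\varphi(\lambda^\pm))}=G(f)+\frac1{n\beta'}\log\E e^{n\beta'\varphi(\lambda^\pm)}+o(1).
\end{equation}
For continuous $\varphi$ the right side converges by Varadhan's lemma. Taking $f=1/2$ and $\varphi=0$ shows that $\tilde\mu^{(n)}$ is exponentially tight.

It remains to check the last hypothesis of Theorem \ref{BB}. If $h>0$ is continuous on $S$, then $h\mu_V$ is the derivative of $G$ at the point $1-1/h$ of the open set $D$. Hence it is exposed by this function, and $G^*(h\mu_V)=\int(h-1-\log h)\,d\mu_V$. Let $\Gamma$ be the convex function equal to $G^*$ on these measures and to $+\infty$ elsewhere. Its Legendre transform equals $G$ on $D$. It is $+\infty$ at any $f$ with $\max f>1$: take $h=1+t\chi$, with $\chi$ a bump supported in $\{f>1\}$, and let $t\to\infty$. By convexity, the boundary of $D$ does not affect $\Gamma^{**}$. So the lower semicontinuous envelope $\Gamma^{**}$ of $\Gamma$ is $G^*$. Since the cone of non-negative measures on $S$ is metrizable, this is the required approximation.

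{\bf The defect}: Let $A\subset A'$ contain a neighbourhood of $S$, with $\inf_{A'\setminus A}F>0$. Applying \eqref{BM} and \eqref{rho} to each eigenvalue gives
\[P_n(A)\le P_n(A')\le(1+e^{-cn})^nP_n(A).\]
The last two assertions follow. \qed

\section{Joint LDP for finitely many cuts}

If $S$ is a finite union of intervals, $\omega_\infty$ has a density that is bounded apart from inverse square root singularities at the endpoints. The next theorem therefore covers this case, whatever the zero set of $F$.

\begin{thm}\label{cuts}
Let $V$ be a potential such that $\omega_\infty$ has a Lebesgue density $h$ with $\int h\log^+h\,dx<\infty$. Fix $\varepsilon>0$ and let $N$ be the number of eigenvalues at distance more than $\varepsilon$ from $S$. Then
\[\Pro(N=0)\ge e^{-C\log^2n},\qquad\Pro(N>C\log n)\le e^{-\log^2n}.\]
Consequently \eqref{mixed} exists for all $f\in D$ and all bounded continuous $\varphi$, and $(\tilde\mu^{(n)},\lambda^\pm)$ satisfies the LDP of Theorem \ref{structure} along the full sequence, with $\Theta=0$.
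\end{thm}

\proof Let $O=\{x\in\R:\dist(x,S)>\varepsilon\}$, a relatively compact subset of $\Omega$. For $x\in O$, the measure $\omega_x$ has a density $h_x\le Ch$. Jensen's inequality gives
\[\int_Se^{\beta\psi}dt\ge\int e^{\beta\psi-\log h_x}d\omega_x\ge c\exp\Big\{\beta\int\psi\,d\omega_x\Big\}.\]
Suppose that $k-1$ zeros of $p$ lie in $O$. We have $g\ge c$ on $O\times O$, and $\rho_n$ is Lebesgue measure on $S$. Hence \eqref{green} yields
\[\int_Oe^{\beta\psi}d\rho_n\le Ce^{-c(k-1)}\int_Se^{\beta\psi}d\rho_n .\]
Let $a_k$ be the probability that $\lambda_1,\dots,\lambda_k$ are in $O$ and the other eigenvalues are not. We have shown that $a_k\le Ce^{-c(k-1)}a_{k-1}$, so
\[\Pro(N=k)=\binom nka_k\le\frac{(Cn)^k}{k!}e^{-ck(k-1)/2}\,\Pro(N=0).\]
Summing over all $k$ gives the first bound. Summing over $k$ beyond a large multiple of $\log n$ gives the second. By the first bound, the full sequence is regular with defect $0$. We conclude with Theorem \ref{structure} and \eqref{split}. \qed

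\section{Joint LDP for a Cantor support}

In this section $S\subset[0,1]$ is the middle-thirds Cantor set, $d=\log2/\log3$, $\sigma$ is the Cantor--Lebesgue measure and $u(z)=\int\log|z-t|\,d\sigma(t)$. Fix $\kappa>0$ and points $1<b_1<\dots<b_m$. Let $F\ge0$ be a continuous function with zero set $S\cup\{b_1,\dots,b_m\}$ and $F(x)/\log|x|\to\infty$ as $|x|\to\infty$. Assume that in a neighbourhood of $S$
\begin{equation}\label{nearS}
F(x)=\theta(\dist(x,S)),\qquad\theta(\delta)=\frac{\kappa\beta'}{1-d}\,\frac{\log\log(1/\delta)}{\log(1/\delta)},
\end{equation}
and that, as $x\to b_i$,
\begin{equation}\label{nearb}
F(x)=|x-b_i|^{q_i(|x-b_i|)+o(1)}.
\end{equation}
Here each $q_i$ is bounded above and below by positive constants, and $q_i(t^s)-q_i(t)\to0$ as $t\to0$, locally uniformly in $s>0$. The main case is a constant $q_i$, the multiplicity of the zero $b_i$. By Theorem \ref{eq}, the potential $V=2u+F$ has equilibrium measure $\sigma$ and effective potential $F$.

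\begin{thm}\label{cantor}
For this potential, and for $v^-<0$, $v^+>1$ with $v^+\notin\{b_1,\dots,b_m\}$,
\[\Theta_n(v^-,v^+)=\kappa\sum_{b_i>v^+}q_i(1/n)+o(1).\]
In particular, if the $q_i$ are constant, the LDPs of Theorem \ref{structure} hold along the full sequence with $\Theta(v^-,v^+)=\kappa\sum_{b_i>v^+}q_i$. The largest eigenvalue then has rate $F(x)+\kappa\sum_{b_i>x}q_i$ on $[1,\infty)$ and $+\infty$ elsewhere.
\end{thm}

The idea is that $\rho_n$ has very little mass near $S$. Each eigenvalue therefore gains a large factor by moving to some $b_i$, until the repulsion between those that have moved cancels the gain.

Choose $0<\varepsilon\le1$ with $U=[-\varepsilon,1+\varepsilon]\subset[v^-,v^+]$ and $1+\varepsilon<b_1$. Put $\ell_n=-\log\rho_n(U)$. The set $\{\dist(\cdot,S)\le\delta\}$ has Lebesgue measure comparable to $\delta^{1-d}$. Cut $U$ into the shells $e^{-T-1}<\dist(\cdot,S)\le e^{-T}$, for integers $T_0\le T\le n$ with $T_0$ a large constant, and a remainder of $\rho_n$-measure $O(e^{-cn})$. This gives
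\begin{equation}\label{ell}
\ell_n=\min_{T\ge T_0}\Big\{(1-d)T+\frac{n\kappa\beta'^2}{1-d}\frac{\log T}T\Big\}+O(\log n)\sim\beta'\sqrt{2\kappa\,n\log n}.
\end{equation}
For $z\in\R^n$ and $y\in(\R\setminus U)^k$, set
\[W(z)=|\Delta(z)|\prod_ie^{-nu(z_i)},\qquad Z(y)=\int_{U^{n-k}}W(y,\lambda)^\beta\,d\rho_n^{\otimes(n-k)}(\lambda).\]
The law of the eigenvalues is proportional to $W^\beta d\rho_n^{\otimes n}$.

\begin{lem}\label{Z}
For $k\le n$ and $y\in(\R\setminus U)^k$,
\[Z(y)/Z(\emptyset)\le\exp\Big\{k\ell_n+Ck\log n-\beta\sum_{i<l}g(y_i,y_l)\Big\}.\]
For $k\le n/2$ and $y\in(1+\varepsilon,b_m+1]^k$,
\[Z(y)/Z(\emptyset)\ge|\Delta(y)|^\beta\exp\{k\ell_n-Ck\log n-Ck^2\}.\]
\end{lem}

\proof Intervals of length $\delta$ have $\sigma$-measure at most $C\delta^d$. Hence $u$ is H\"older continuous on $\mathbb C$.

{\bf Upper bound}: Let $p,\psi$ be as in Lemma \ref{one}. By the maximum principle, $\psi$ attains its maximum over $\mathbb C$ at some $x_0\in S$. For a suitable constant $K$, we have $n|u-u(x_0)|\le1$ on the disc of radius $n^{-K}$ around $x_0$, and so $|p|\le e|p(x_0)|$ there. By Cauchy's estimate, $\psi\ge\psi(x_0)-2$ within distance $n^{-K-1}$ of $x_0$.

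There is a similarity $\phi$, of ratio comparable to $n^{-K-1}$, with $\phi(S)\subset S$ and with $\phi(U)\subset U$ lying within this distance of $x_0$. Since $\theta$ increases near $0$, we have $F\circ\phi\le F$ on $U$ for large $n$. Thus $\rho_n(\phi(U))\ge n^{-C}\rho_n(U)$, and
\[\max_Se^{\beta\psi}\le n^Ce^{\ell_n}\int_Ue^{\beta\psi}d\rho_n .\]
With \eqref{green}, this gives $Z(y,x)\le n^Ce^{\ell_n-\beta\sum_ig(x,y_i)}Z(y)$ for $x\notin U$. Now iterate.

{\bf Lower bound}: Let $L=n-1-k$. Choose $0=t_0<\dots<t_L=1$ so that each cell $[t_{i-1},t_i]$ has $\sigma$-measure $1/L$, and put $r(z)=\prod_{i=1}^L(z-t_i)$. For $z\ge1+\varepsilon$, the monotonicity of $\log(z-t)$ in $t$ gives
\[\log|r(z)|\ge Lu(z)-\log\frac z{z-1}.\]
For $z\in U$, consider $\chi(t)=\log(2/|z-t|)$, which is non-negative on $[0,1]$. Discard the first cell and those containing $z$, at most three in all. On every other cell, $\chi$ is largest at the endpoint nearest to $z$, and these endpoints are distinct zeros of $r$. A discarded cell contributes at most $\log(2/\delta)+CL\delta^d$ to $L\int\chi\,d\sigma$, for any $\delta\in(0,1)$. With $\delta=n^{-1/d}$ we get $\sum_{i\ge1}\chi(t_i)\ge L\int\chi\,d\sigma-C\log n$, that is,
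\[\log|r(z)|\le Lu(z)+C\log n .\]

The polynomial $Q(z)=r(z)\prod_{i\le k}(z-y_i)$ has degree $n-1$. It satisfies $|Q|e^{-nu}\le n^Ce^{Ck}$ on $U$, and
\[|Q(x)|e^{-nu(x)}\ge e^{-C(k+1)}\prod_i|x-y_i|\qquad\text{for }x\in(1+\varepsilon,b_m+1].\]
As in the theory of Fekete points, we apply Lagrange interpolation to $Q$ at the $n$ nodes $(y,\lambda)$. Since $Q(y_i)=0$, it gives
\[|Q(x)|e^{-nu(x)}W(y,\lambda)\le\sum_{l=1}^{n-k}|Q(\lambda_l)|e^{-nu(\lambda_l)}W(y,\lambda^{l\to x}),\]
where $\lambda^{l\to x}$ is $\lambda$ with $\lambda_l$ replaced by $x$. Raise this to the power $\beta$ and integrate over $U^{n-k}$. The integral of $W(y,\lambda^{l\to x})^\beta$ is $e^{-\ell_n}Z(y,x)$. Therefore
\[Z(y,x)\ge n^{-C}e^{\ell_n-Ck}\prod_i|x-y_i|^\beta\,Z(y),\]
and we iterate again. \qed

\noindent{\bf Proof of Theorem \ref{cantor}:} Let $A$ be $[v^-,v^+]$ or $\R$, and write $q_{i,n}=q_i(1/n)$. Put
\[\Xi(A)=\frac{P_n(A)}{P_n(U)}=\sum_{k=0}^n\binom nk\int_{(A\setminus U)^k}\frac{Z(y)}{Z(\emptyset)}\,d\rho_n^{\otimes k}(y).\]
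Since $P_n(A)=\Xi(A)/\Xi(\R)$, it suffices to prove that
\begin{equation}\label{Xi}
\log\Xi(A)=n\beta'\kappa\sum_{b_i\in A}q_{i,n}+o(n).
\end{equation}
Fix a small $\eta>0$ and put $R_i^\pm=(1\pm\eta)\log n/(2q_{i,n})$.

{\bf Upper bound}: Let $B_i=\{x:|x-b_i|\le e^{-R_i^-}\}$, and let $B_0$ be the complement of $U\cup B_1\cup\dots\cup B_m$. We claim that $F\ge n^{-1/2+\eta/4}$ on $B_0$. If the constant $s>0$ is small, then $F\ge n^{-1/4}$ at the points of $B_0$ at distance at least $n^{-s}$ from all the $b_i$. For $e^{-R_i^-}\le|x-b_i|\le n^{-s}$, the exponent in \eqref{nearb} is $q_{i,n}+o(1)$, so $F(x)\ge n^{-(1-\eta)/2-o(1)}$. This proves the claim.

Let $\zeta=n^{C+1}e^{\ell_n}$, with $C$ from Lemma \ref{Z}. By the claim, \eqref{rho} and \eqref{ell}, $\zeta\rho_n(B_0)\to0$. In the first bound of the lemma, use $g\ge R_i^--C$ for two points of the same $B_i$, $i\ge1$, and $g\ge0$ for all other pairs. Since $\binom nk\le n^k/k!$ and $\rho_n(B_i)\le1$, the sum factorizes:
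\[\Xi(A)\le e^{\zeta\rho_n(B_0)}\prod_{b_i\in A}\sum_{k\ge0}\frac{\zeta^k}{k!}e^{-\beta'k(k-1)(R_i^--C)}.\]
Maximizing the quadratic exponent in $k$ and using \eqref{ell}, we see that the logarithm of the $i$-th sum is at most
\[(1+o(1))\frac{\ell_n^2}{4\beta'R_i^-}=\frac{n\beta'\kappa q_{i,n}}{1-\eta}+o(n).\]

{\bf Lower bound}: Let $B_i'=b_i+e^{-R_i^+}[\tfrac12,1]$. By \eqref{nearb}, $nF\le\sqrt n$ on $B_i'$. For each $b_i\in A$, place
\[k_i=\lfloor\ell_n/(\beta R_i^+)\rfloor=O\big(\sqrt{n/\log n}\big)\]
points in $B_i'$, and keep only this part of $\Xi(A)$. Jensen's inequality gives
\[\int_{(B_i')^{k_i}}|\Delta(y)|^\beta dy\ge\exp\{-\beta'k_i^2R_i^+-Ck_i^2-Ck_i\log n\}.\]
Points in different $B_i'$ are at distance at least $c$. With $k=\sum_ik_i$, the quantities $k^2$, $k\log n$ and $k\sqrt n$ are all $o(n)$. The second bound of Lemma \ref{Z} thus yields
\[\log\Xi(A)\ge\sum_{b_i\in A}(k_i\ell_n-\beta'k_i^2R_i^+)-o(n)=\sum_{b_i\in A}\frac{n\beta'\kappa q_{i,n}}{1+\eta}-o(n).\]
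Letting $\eta\to0$ proves \eqref{Xi}. The other assertions follow from Theorem \ref{structure} and the contraction principle. \qed

Under the control hypothesis, the rate of the largest eigenvalue vanishes at the edge of the support and nowhere else. Without it, any continuous shape can be approached.

\begin{cor}\label{dense}
Let $I:[1,\infty)\to[0,\infty)$ be continuous, with $\min I=0$ and $I(x)/\log x\to\infty$. For every $\delta>0$ there is a potential with $\alpha^+=1$ whose largest eigenvalue satisfies an LDP with a rate $I'$ such that $|I'-I|\le\delta$ on $[1,\infty)$.
\end{cor}

\proof Put $\Theta_0(x)=\min_{[1,x]}I$ and $F_0=I-\Theta_0$. Suppose first that $I(1)>0$. Choose $m$ with $\kappa:=I(1)/m\le\delta/2$, and let $b_i$ be the first point where $I=I(1)-i\kappa$. Then $\kappa\#\{i:b_i>x\}$ is within $\kappa$ of $\Theta_0(x)$. Since $F_0$ vanishes at $1,b_1,\dots,b_m$, there is an $F$ as in Theorem \ref{cantor}, with all $q_i=1$, which is within $\delta/2$ of $F_0$ on $[1,\infty)$. That theorem gives the result. If $I(1)=0$, take $F$ within $\delta$ of $I$ on $[1,\infty)$ and with zero set $S$. Then $\Theta=0$ by Theorem \ref{structure}. \qed

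We can now separate the two classes of test functions in \eqref{mixed}.

\begin{cor}\label{gap}
In Theorem \ref{cantor}, take $\kappa=1$, $m=2$, $b_1=3$, $b_2=4$ and, for small $t$,
\[q_1(t)=3+\sin\log\log\log(1/t),\qquad q_2(t)=6-q_1(t).\]
For all $j\ge1$, $M>1$ and $f\in D$, the limit \eqref{mixed} exists for every linear function $\varphi=\langle s,\cdot\rangle$ and has the form $G(f)+H(s)$. If $M>3$, then $\lambda_M^\pm$ satisfies no LDP, and \eqref{mixed} fails to exist for some bounded continuous $\varphi$.
\end{cor}

\proof The limit points of $q_2(1/n)$ fill $[2,4]$. A subsequence along which $q_2(1/n)\to\tau$ is regular. Its defect $\Theta^\tau$ equals $6$, $\tau$ or $0$ according as $v^+$ lies in $[1,3)$, $[3,4)$ or $[4,\infty)$.

Let $M>3$. Along this subsequence, the rate of $\lambda_M^\pm$ at the point with all $x_i^+=3$ and all $x_i^-=0$ is $\tau$. So there is no LDP along the full sequence. By Bryc's lemma \cite[Theorem 4.4.2]{DZ} and \eqref{split}, the limit \eqref{mixed} fails for some $\varphi$.

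For linear $\varphi$ and any $M>1$, the limit along the subsequence is
\[G(f)+\sup_x\{\langle s,x_M\rangle-\mathcal I_{\Theta^\tau}(x)\}.\]
We must show that this does not depend on $\tau$. It suffices to show that the points with $x_j^+\in[3,4)$ can be dropped from the supremum. Let $x$ be such a point, of finite rate, and let $\xi$ be uniform on $[1,\min(M,4)]$. Define a random point $X$ by replacing each coordinate $x_i^+<4$ with $4$ if $x_i^+>\xi$, and with $1$ otherwise. The order of the coordinates is preserved and $\E X_M=x_M$. No term $F(x_i^\pm)$ increases, because $F(1)=F(4)=0$. The expected defect is $6\,\Pro(\xi\ge x_j^+)\le2\le\tau$. Hence
\[\langle s,x_M\rangle-\mathcal I_{\Theta^\tau}(x)\le\E\big[\langle s,X_M\rangle-\mathcal I_{\Theta^\tau}(X)\big],\]
while $X_j^+\in\{1,4\}$. \qed

\section{LDP for the spectral measure}

We return to an arbitrary potential. The spectral measure is $\mu^{(n)}=\sum_{i=1}^nw_i\delta_{\lambda_i}$, where the weights $w_i=\gamma_i/\sum_l\gamma_l$ have the Dirichlet law with all parameters $\beta'$. In \cite{GNR} its LDP is derived from the joint LDP, which can fail by Corollary \ref{gap}. The conclusion nevertheless survives, because unwanted outliers can carry negligible weight. We write $\mathcal K$ for relative entropy.

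\begin{thm}\label{spectral}
For every potential $V$, the sequence $\mu^{(n)}$ satisfies the LDP in the weak topology with good rate
\[\mathcal I(\mu)=\mathcal K(\mu_V\,|\,\mu)+\sum_{x\in\supp\mu}F(x),\]
where the sum is the supremum of its finite subsums.
\end{thm}

\proof Both terms are lower semicontinuous. Exponential tightness follows from that of $\max_i|\lambda_i|$, so local bounds suffice.

{\bf Upper bound}: Take distinct points $x_1,\dots,x_k\in\supp\mu$, disjoint open intervals $B_i\ni x_i$, a function $f\in C_b(\R)$ and $\eta>0$. The measures $\mu'$ that charge every $B_i$ and satisfy $\int e^fd\mu'<e^\eta\int e^fd\mu$ form a neighbourhood $O$ of $\mu$. A classical identity for the Dirichlet law reads
\[\E\Big[\Big(\int e^fd\mu^{(n)}\Big)^{-n\beta'}\,\Big|\,\lambda\Big]=\exp\Big\{-\beta'\sum_if(\lambda_i)\Big\}.\]
By Chebyshev's inequality and Theorem \ref{eq}, $\Pro(\mu^{(n)}\in O)$ is at most
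\[e^{-cn^2}+n^kP_n(B;\R)\exp\Big\{-n\beta'\Big(\int f\,d\mu_V-\log\int e^fd\mu-2\eta\Big)\Big\}.\]
Apply \eqref{insup} and \eqref{rho}, then shrink $\eta$ and the $B_i$. Optimizing over the $x_i$ and over $f$ gives $-\mathcal I(\mu)$, by the variational formula for $\mathcal K$.

{\bf Lower bound}: Let $\mathcal I(\mu)<\infty$. Every neighbourhood of $\mu$ contains a set
\[O=\{\mu':|\mu'(A_i)-\mu(A_i)|<\eta\text{ for }i\le k\},\]
where $A_1,\dots,A_k$ is a partition of $\R$ into intervals whose endpoints are not atoms of $\mu$. Write $z_i=\mu(A_i)$ and $p_i=\mu_V(A_i)$, and let $n_i$ be the number of eigenvalues in $A_i$.

For each $i$ with $z_i>0=p_i$, choose $x_i\in\supp\mu$ in the interior of $A_i$. Let $E$ be the event that $n_i\ge1$ for these indices and that $|n_i/n-p_i|<\delta$ for all $i$. Apply \eqref{inslow} with small intervals around the $x_i$, and with $A$ so large that $P_n(A)\to1$. Together with Theorem \ref{eq}, this gives, for every $\delta>0$,
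\[\liminf_n\frac1{n\beta'}\log\Pro(E)\ge-\sum_{x\in\supp\mu}F(x).\]

For small $\delta$, on $E$ the set $T=\{i:n_i\ge1\}$ contains every $i$ with $z_i>0$. If $T$ is a singleton, then $\mu^{(n)}\in O$. Otherwise, given the eigenvalues, $(\mu^{(n)}(A_i))_{i\in T}$ is Dirichlet with parameters $\beta'n_i$. By Stirling's formula, its density at $t$ is at least $n^{-C}\prod_{i\in T}(nt_i/n_i)^{\beta'n_i}$. Fix $0<\varepsilon<\min(\eta,1)$ and integrate over the points $t=(1-\varepsilon)z+\varepsilon t'$, where $t'$ is in the simplex on $T$ and all $t_i'\ge1/(2k)$. With $\tilde z_i=(1-\varepsilon)z_i+\varepsilon/(2k)$, we get
\[\Pro(\mu^{(n)}\in O\,|\,\lambda)\ge n^{-C}\exp\Big\{-n\beta'\sum_i\frac{n_i}n\log\frac{n_i}{n\tilde z_i}\Big\}.\]
As $\delta\to0$, the sum tends uniformly on $E$ to
\[\sum_ip_i\log(p_i/\tilde z_i)\le\mathcal K(\mu_V\,|\,\mu)-\log(1-\varepsilon).\]
Letting $\varepsilon\to0$ completes the proof. \qed

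\end{document}
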